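\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{\LARGE\bf Resilient Distributed $H_\infty$ Estimation of Time-Varying Plants:\\
Matching Centralized Design with Locally Computed Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
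\maketitle

\begin{abstract}
A network of observers estimates a bounded linear time-varying plant while an adversary biases the observers and their attack detectors. Each node must compute its gains causally from the plant matrices, its own sensor model and constants fixed off line. Ugrinovskii gave sufficient Riccati conditions for this. We show that, in his architecture, such gains exist whenever any bounded, uniformly stabilizing gains exist. This happens exactly when one pair of matrices for each strongly connected component of the graph is uniformly detectable. The graph and the nonzero interconnection matrices are arbitrary, and the sensor matrices are assumed uniformly continuous in the mean. On strongly connected graphs, locally computed gains also approach the optimal $H_\infty$ level of centralized linear filtering of the innovations. This second result needs no continuity, but it uses a modified detector whose messages are scalar and unconstrained in amplitude. The gains are oscillatory and may be very large.
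\end{abstract}

\section{Introduction}

Observers that cooperate over a network can estimate a plant which none of them could estimate alone. The same cooperation lets an intruder who has seized one node spread an error to the others. In a biasing misappropriation attack~\cite{DUSL}, the intruder adds a slowly varying signal to the differential equations run by the seized node. Ugrinovskii~\cite{U} counters it by attaching to each observer a detector which estimates the bias and subtracts it. All observers may be attacked at once, and so may the detectors. His main result, \cite[Theorem~3]{U}, gives convergence of the estimates, an $H_\infty$ bound and tracking of the attack signals for a linear time-varying plant. It assumes certain matrix inequalities and bounded positive solutions of two differential Riccati equations per node. These equations are decoupled, as in~\cite{ZU}, so a node finds its gains from its own sensor model and no design data travel over the network.

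These hypotheses are far from necessary. They fail, for every choice of parameters, for a scalar plant watched by two sensors that take turns (Section~\ref{sec:ex}). It is also left open in~\cite{U} how to characterize distributed detectability, and detectability of biasing attacks, for time-varying plants. The conditions in~\cite{U13,DUSL} concern time-invariant plants and identical interconnection matrices. Two questions therefore arise: when can resilient gains be computed locally, and how much performance does this cost?

Later work on time-varying plants lets the nodes exchange Gramians or information matrices~\cite{Rego,PAS}. In this way the filter of~\cite{PAS} approaches the Kalman--Bucy accuracy over undirected graphs. For time-invariant plants, a completely decentralized design is given in~\cite{KLS}. These papers assume that whole estimates are exchanged and that the observers are not attacked. In control design, the restriction to local models generally costs performance when the controllers are linear and time-invariant~\cite{LD,FLJ}, although adaptive controllers can remove the loss asymptotically~\cite{FJ}.

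We answer both questions using linear time-varying gains. We first construct a centralized gain which is a uniform limit of polynomials in quantities known to single nodes. We then make the error dynamics evaluate such a polynomial, although no node knows its value. The results are as follows.
\begin{enumerate}[(a)]
\item Suppose the sensor matrices are uniformly continuous in the mean. Then the hypotheses of \cite[Theorem~3]{U} can be replaced by a detectability condition which is necessary for uniform exponential stability, even if the gains are designed centrally (Theorem~\ref{main}). The observers, the attacked detectors, the messages and the local computation of the gains are all retained. Under this continuity assumption, the theorem also settles the characterization problem of~\cite{U}.
\item Suppose the graph is strongly connected. Then a modified detector with locally computed gains attains every $H_\infty$ level above the optimum of centralized linear filters driven by the innovations (Theorem~\ref{opt}). Here the plant need only be bounded and measurable.
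\end{enumerate}
These results determine what is achievable within the model. The gains need a common clock and may be too large for practical use. The level in (a) is finite but is not optimized, and (b) uses the fact that the model does not limit the amplitude of the detector messages.

Several ingredients are known. Time-varying gains were used against decentralized fixed modes by Anderson and Moore~\cite{AM}. Oscillatory inputs that generate Lie brackets are treated in~\cite{SL}. Michalowsky, Gharesifard and Ebenbauer~\cite{MGE} used them to supply missing edges of a directed graph, and this is the closest precedent for our method. What we add to it is that brackets also multiply coefficients known to different nodes, subject only to a constraint on the trace. Lemma~\ref{ric} is a variant of standard $H_\infty$ filtering theory~\cite{NK}, Lemma~\ref{poly} is in the spirit of fading memory approximation~\cite{BC}, and Lemma~\ref{rough} is a classical roughness property~\cite{Cop}. We prove the versions that we need.

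Section~\ref{sec:prob} describes the attacks and the problem. Section~\ref{sec:design} contains the design and the main results. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\emph{Notation}: A prime denotes the transpose, $\|x\|_X^2=x'Xx$, and $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$. The symbol $\col$ stacks vectors, and a variable without its node index is the stack over the nodes. We write $[Z,Q]=ZQ-QZ$. The transition matrix of $\dot\xi=\cN(t)\xi$ is $\Phi_{\cN}(t,s)$. We call $\cN$ \emph{stable with rate} $\lambda>0$ if $\|\Phi_{\cN}(t,s)\|\le ae^{-\lambda(t-s)}$ for some $a$ and all $t\ge s\ge0$. A pair $(\cA,\cC)$ is \emph{detectable} if $\cA-\mathcal{L}\cC$ is stable for some bounded $\mathcal{L}(t)$. All functions are measurable, and differential relations hold almost everywhere.

\section{Biasing attacks and locally computed observers}\label{sec:prob}

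\subsection{The observer network under attack}

We use the model of~\cite{U}. The plant and its $N$ sensors are
\begin{equation}\label{plant}
\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+D_i(t)v_i,\qquad x\in\mathbf{R}^n .
\end{equation}
The nodes form a directed graph $\mathbf{G}$ without self-loops, with an edge $j\to i$ when $j\in\mathbf{V}_i$. Over this edge node $i$ receives $W_{ij}\hat x_j+H_{ij}v_{ij}\in\mathbf{R}^{p_{ij}}$, where $\hat x_j$ is the estimate of node $j$, and $W_{ij}\ne0$ and $H_{ij}$ are constant. With $e_i=x-\hat x_i$, the innovations available at node $i$ are
\begin{equation}\label{innov}
\zeta_i=y_i-C_i\hat x_i=C_ie_i+D_iv_i,\qquad
\zeta_{ij}=W_{ij}(e_i-e_j)+H_{ij}v_{ij}.
\end{equation}

An attack signal $f_i$ is \emph{admissible} if
\begin{equation}\label{attack}
f_i=\Upsilon_i\epsilon_i-\nu_i,\qquad
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad
\epsilon_i(0)=0,\qquad \nu_i\in L_2[0,\infty).
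\end{equation}
The constant matrices $\Omega_i,\Gamma_i,\Upsilon_i$ are given and arbitrary. The biasing inputs of~\cite{U} have this form, by \cite[Lemma~1]{U}. For instance, $\Omega_i=0$ and $\Upsilon_i=-\Gamma_i=I$ admit every sum of a constant and an $L_2$ signal.

Node $i$ generates a compensating signal $u_i=\Upsilon_i\hat\epsilon_i$, which leaves the uncompensated attack $\varphi_i=f_i-u_i$. Its observer and detector are
\begin{equation}\label{net}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+L_i\zeta_i+\sum_{j\in\mathbf{V}_i}K_{ij}\zeta_{ij}+F_i\varphi_i,\\
\dot{\hat e}_i&=A\hat e_i-L_i\zeta_i-\sum_{j\in\mathbf{V}_i}K_{ij}\zeta_{ij}
 +\hat L_i\rho_i+\sum_{j\in\mathbf{V}_i}\hat K_{ij}\rho_{ij}+\bar F_i\varphi_i,\\
\dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+\check L_i\rho_i
 +\sum_{j\in\mathbf{V}_i}\check K_{ij}\rho_{ij}+\check F_i\varphi_i,
\end{aligned}
\end{equation}
with $\hat e_i(0)=0$ and $\hat\epsilon_i(0)=0$. Here
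\[
\rho_i=\zeta_i-C_i\hat e_i,\qquad
\rho_{ij}=\zeta_{ij}-W_{ij}\hat e_i+\eta_{ij},\qquad
\eta_{ij}=W_{ij}\hat e_j+H_{c,ij}v_{c,ij},
\]
and $\eta_{ij}$ is the message from detector $j$. The matrices $F_i,\bar F_i,\check F_i,H_{c,ij}$ are constant and known. All disturbances belong to $L_2[0,\infty)$. Equations (\ref{net}) are those of~\cite{U} with the terms regrouped; the gains $\bar L_i^r$, $\bar K_{ij}^r$ of that paper are $\hat L_i-L_i$ and $\hat K_{ij}-K_{ij}$.

\subsection{Resilient estimation with local model information}

A node can be ignorant of the other sensors only if more than one plant is possible. We therefore fix a family $\mathfrak{P}$ of plants $(A,B,C_1,D_1,\dots,C_N,D_N)$ of the same dimensions, whose coefficients have a common bound.

\emph{Convention}: Every function of time may depend on the plant. Bounds, Lipschitz constants, stability constants and limits are always uniform over $t\ge0$ and over $\mathfrak{P}$. A \emph{constant} depends on neither time nor the plant.

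\begin{definition}
A function is \emph{$i$-local} if its value at time $t$ is determined by $t$ and the restriction of $(A,B,C_i,D_i)$ to $[0,t]$. A function $Z$ is \emph{regular} if it is bounded and uniformly continuous in the mean, that is,
\[
\sup_{\mathfrak{P}}\ \sup_{t\ge0}\int_t^{t+1}\|Z(\tau+h)-Z(\tau)\|\,d\tau\to0\quad\text{as }h\downarrow0 .
\]
\end{definition}

Sums and products of regular functions are regular. Bounded uniformly continuous functions are regular, and so are bounded piecewise constant functions with a positive dwell time.

Let $v$ stack all $v_i,v_{ij}$, let $v_c$ stack all $v_{c,ij}$, and put $\mathbf{w}=\col(w,\nu)$. For a constant matrix $X>0$ define
\[
\cE=\|e(0)\|_X^2+\|\mathbf{w}\|_2^2+\|v\|_2^2+\|v_c\|_2^2 .
\]

\begin{definition}\label{res}
A \emph{design} assigns bounded gains in (\ref{net}) to the plants of $\mathfrak{P}$. It is \emph{decentralized} if the gains of each node $i$ are $i$-local. It is \emph{resilient} if the following hold.
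\begin{enumerate}[(i)]
\item Without disturbances and attacks, the dynamics of $(e,\hat e,\hat\epsilon)$ are stable.
\item Under $L_2$ disturbances and admissible attacks, $e(t)\to0$, and $u_i(t)\to0$ at each node with $f_i=0$. Moreover, $\|e\|_2^2+\|f-u\|_2^2\le\gamma^2\cE$ for some constant $\gamma$.
\end{enumerate}
\end{definition}

A general design may use the past and future models of all sensors. A decentralized design uses only local data and constants chosen beforehand for the family.

\section{Design of the resilient network}\label{sec:design}

\subsection{Error dynamics}

Let $z_i=e_i-\hat e_i$, $\delta_i=\epsilon_i-\hat\epsilon_i$, $\mu_i=\col(z_i,\delta_i)$ and $\hat F_i=F_i+\bar F_i$. Then $\varphi_i=\Upsilon_i\delta_i-\nu_i$, and
\[
\rho_i=C_iz_i+D_iv_i,\qquad
\rho_{ij}=W_{ij}(z_i-z_j)+H_{ij}v_{ij}+H_{c,ij}v_{c,ij}.
\]
From (\ref{plant})--(\ref{net}) we obtain
\begin{align}
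\dot e_i&=Ae_i-L_i\zeta_i-\sum_{j\in\mathbf{V}_i}K_{ij}\zeta_{ij}+Bw-F_i(\Upsilon_i\delta_i-\nu_i),\label{e}\\
\dot\mu_i&=\mathbf{A}_i\mu_i
-\begin{bmatrix}\hat L_i\\ \check L_i\end{bmatrix}\rho_i
-\sum_{j\in\mathbf{V}_i}\begin{bmatrix}\hat K_{ij}\\ \check K_{ij}\end{bmatrix}\rho_{ij}
+\begin{bmatrix}Bw+\hat F_i\nu_i\\(\Gamma_i+\check F_i)\nu_i\end{bmatrix},\label{mu}
\end{align}
where\footnote{The matrix $\mathbf{A}_i$ displayed in~\cite{U} omits $\bar F_i$ and $\check F_i$, although both appear in the error equations there. We read the theorems of~\cite{U} with the present matrix.}
\[
\mathbf{A}_i=\begin{bmatrix}A&-\hat F_i\Upsilon_i\\0&\Omega_i-\check F_i\Upsilon_i\end{bmatrix}.
\]

If $f_i=0$, then (\ref{attack}) gives $\epsilon_i=0$ and $\nu_i=0$, so $\delta_i=-\hat\epsilon_i$ and $u_i=-\Upsilon_i\delta_i$. Hence property (i) of Definition~\ref{res} is stability of the unforced system (\ref{e}), (\ref{mu}). A stable system with bounded coefficients has finite $L_2$ gain, and its state tends to zero under $L_2$ inputs. Thus (i) implies (ii).

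For a strongly connected component $\bS$ of $\mathbf{G}$, put $\mu_{\bS}=\col(\mu_i)_{i\in\bS}$ and $\cA_{\bS}=\operatorname{diag}[\mathbf{A}_i]_{i\in\bS}$. Define $\cC_{\bS}$ by letting $\cC_{\bS}\mu_{\bS}$ be the stack, over $i\in\bS$, of
\begin{equation}\label{CS}
C_iz_i,\qquad W_{ij}(z_i-z_j)\quad(j\in\mathbf{V}_i\cap\bS),\qquad
W_{ij}z_i\quad(j\in\mathbf{V}_i\setminus\bS).
\end{equation}
When the components are ordered topologically, the unforced system (\ref{mu}) is block triangular. Its diagonal blocks are $\cA_{\bS}-\mathcal{L}_{\bS}\cC_{\bS}$, where $\mathcal{L}_{\bS}$ is block diagonal with one freely chosen block per node.

\subsection{The design procedure}

Fix a set $\bS$ of nodes. Let $\cR_i$ be the algebra of regular $i$-local scalar functions. Let $\cR$ consist of the finite sums of products $\prod_{i\in\bS}\beta_i$ with $\beta_i\in\cR_i$, and let $\overline{\cR}$ be its uniform closure, which is again an algebra. If a symmetric matrix $Z$ has entries in $\overline{\cR}$ and $0<\alpha I\le Z\le\bar\alpha I$, then $Z^{-1}$ has entries in $\overline{\cR}$, because
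\begin{equation}\label{neumann}
Z^{-1}=\bar\alpha^{-1}\sum_{l\ge0}(I-Z/\bar\alpha)^l .
\end{equation}
The design has three steps.
\begin{enumerate}[1.]
\item Find a solution of a centralized Riccati inequality with entries in $\overline{\cR}$.
\item Show that feedback with coefficients in $\overline{\cR}$ and constant trace can be reproduced by local gains.
\item Apply this to the detectors and to the observers.
\end{enumerate}

\subsubsection*{Step 1. A centralized gain built from local data}

Consider a system with bounded coefficients,
\begin{equation}\label{sys}
\dot\mu=\cA\mu+\cB\mathbf{w}-\kappa,\qquad \zeta=\cC\mu+\cD v,
\end{equation}
whose state coordinates are divided into two groups $z$ and $\delta$. Let $\cP\ge0$ be a bounded weight which does not depend on time. A \emph{centralized filter} is a system
\[
\dot\chi=A_c\chi+B_c\zeta,\qquad \kappa=C_c\chi+D_c\zeta,\qquad \chi(0)=0,
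\]
of any finite order, with bounded coefficients, which makes the closed loop stable. Its coefficients may depend on the plant in any way. It has \emph{level} $\gamma$ if, whenever $\delta(0)=0$,
\[
\int_0^\infty\mu'\cP\mu\,dt\le\gamma^2\big(\|z(0)\|_X^2+\|\mathbf{w}\|_2^2+\|v\|_2^2\big).
\]
For $\theta>0$ define $\mathcal{X}$ by $\mu'\mathcal{X}\mu=\|z\|_X^2+\theta^{-1}\|\delta\|^2$, and put
\begin{gather*}
U=\cD\cD'+\theta I,\qquad \cS=\cC'U^{-1}\cC,\qquad \cG=\cB\cB'+\theta I,\\
\cF(t,\Pi)=\cS-\Pi\cA-\cA'\Pi-\Pi\cG\Pi-\gamma^{-2}\cP-2\theta I .
\end{gather*}

\begin{lemma}\label{ric}
Suppose a centralized filter has level $\gamma_0<\gamma$. Then there are constants $\theta,\alpha,\bar\alpha>0$ such that the solution of $\dot\Pi=\cF(t,\Pi)$, $\Pi(0)=\mathcal{X}$, exists on $[0,\infty)$ and satisfies $\alpha I\le\Pi\le\bar\alpha I$. For each $s>0$, the solution $\Pi_s$ with $\Pi_s(s)=\bar\alpha I$ exists on $[s,\infty)$ and satisfies the same bounds.
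\end{lemma}

\emph{Proof:}
In the closed loop, add an input $\sqrt\theta\,w_0$ to $\dot\mu$, add $\sqrt\theta\,v_0$ to $\zeta$, and allow $\delta(0)\ne0$. On an interval $[0,t]$ put
\[
\cE_1=\|z(0)\|_X^2+\int_0^t(\|\mathbf{w}\|^2+\|v\|^2),\qquad
\cE_0=\theta^{-1}\|\delta(0)\|^2+\int_0^t(\|w_0\|^2+\|v_0\|^2).
\]
By superposition, causality and stability, there is a constant $c_0$, independent of $t$ and of $\theta\le1$, such that
\begin{equation}\label{two}
\begin{gathered}
\int_0^t\mu'\cP\mu\le\big(\gamma_0\sqrt{\cE_1}+\sqrt{c_0\theta\cE_0}\big)^2
\le(\gamma_0^2+c_0\theta)(\cE_1+\cE_0),\\
\|\mu(t)\|^2+\int_0^t\|\mu\|^2\le c_0(\cE_1+\cE_0).
\end{gathered}
\end{equation}
Fix $\theta\le1$ so that $c_1=1-\gamma^{-2}(\gamma_0^2+c_0\theta)-2c_0\theta>0$.

Suppose $\Pi$ exists on $[0,t]$. Let $\mu$ solve $\dot\mu=(\cA+\cG\Pi)\mu$ with an arbitrary terminal value $\mu(t)$, and set
\[
\mathbf{w}=\cB'\Pi\mu,\quad w_0=\sqrt\theta\,\Pi\mu,\quad
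v=-\cD'U^{-1}\cC\mu,\quad v_0=-\sqrt\theta\,U^{-1}\cC\mu .
\]
These inputs give $\zeta=0$. Hence $\mu$, together with $\chi=0$, is a closed-loop trajectory. Along it,
\[
\frac{d}{dt}\mu'\Pi\mu=\mu'(\cS+\Pi\cG\Pi-\gamma^{-2}\cP-2\theta I)\mu ,
\]
where $\mu'\cS\mu=\|v\|^2+\|v_0\|^2$ and $\mu'\Pi\cG\Pi\mu=\|\mathbf{w}\|^2+\|w_0\|^2$. Integration and (\ref{two}) give
\[
\mu(t)'\Pi(t)\mu(t)\ge c_1(\cE_1+\cE_0)\ge(c_1/c_0)\|\mu(t)\|^2 .
\]
This is the lower bound, with $\alpha=c_1/c_0$.

For the other bounds we use comparison. Let symmetric $P_1,P_2$ satisfy $\dot P_1\le\cF(t,P_1)$ and $\dot P_2\ge\cF(t,P_2)$. Then $\Delta=P_2-P_1$ satisfies $\dot\Delta\ge-\Delta\cN-\cN'\Delta$ with $\cN=\cA+\frac12\cG(P_1+P_2)$. So $\Phi_{\cN}'\Delta\Phi_{\cN}$ is nondecreasing, and the order $P_1\le P_2$ persists. Since $\cG\ge\theta I$, we can choose $\bar\alpha$ with $\cF(t,\bar\alpha I)\le0$ and $\mathcal{X}\le\bar\alpha I$. Comparison gives $\Pi\le\bar\alpha I$ and then $\Pi\le\Pi_s\le\bar\alpha I$. These bounds exclude escape in finite time. \hfill$\Box$

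The matrix $\Pi(t)$ depends on the whole past of the plant. We replace it by an average of recently restarted solutions, which has finite memory.

\begin{lemma}\label{poly}
In Lemma~\ref{ric}, suppose that each entry of $\cA$, $\cG$ and $\cS$ is a sum over $i\in\bS$ of bounded $i$-local functions, and that $\cP$ has entries in $\overline{\cR}$. Then there is a symmetric Lipschitz matrix $\bar\Pi$ with entries in $\overline{\cR}$ such that $\bar\Pi(0)=\mathcal{X}$, $\alpha I\le\bar\Pi\le\bar\alpha I$, and
\begin{equation}\label{ineq}
\dot{\bar\Pi}+\bar\Pi\cA+\cA'\bar\Pi+\bar\Pi\cG\bar\Pi+\gamma^{-2}\cP+\theta I\le\cS .
\end{equation}
\end{lemma}

\emph{Proof:}
Put $\Pi_s=\Pi$ for $s\le0$, let $T=\bar\alpha/\theta$, and define
\[
\bar\Pi(t)=\frac1T\int_{t-T}^t\Pi_s(t)\,ds .
\]
The initial value, the bounds and the Lipschitz property follow from Lemma~\ref{ric}. The map $\cF(t,\cdot)$ is concave in the semidefinite order, since $m'\Pi\cG\Pi m=\|\cG^{1/2}\Pi m\|^2$ is convex in $\Pi$ for every vector $m$. Therefore
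\[
\dot{\bar\Pi}=\frac1T\int_{t-T}^t\cF(t,\Pi_s(t))\,ds+\frac{\bar\alpha I-\Pi_{t-T}(t)}{T}
\le\cF(t,\bar\Pi)+\theta I ,
\]
which is (\ref{ineq}).

With $\ell=\min(t,T)$ we have
\begin{equation}\label{split}
\bar\Pi(t)=\Big(1-\frac\ell T\Big)\Pi(t)+\int_0^1\frac\ell T\,\Pi_{t-\vartheta\ell}(t)\,d\vartheta .
\end{equation}
For $0<s_1<s_2$ we have $\Pi_{s_1}(s_2)-\Pi_{s_2}(s_2)=O(s_2-s_1)$. By Gronwall's inequality over a time of at most $T$, the integrand in (\ref{split}) is Lipschitz in $\vartheta\in[0,1)$. Its Riemann sums thus converge uniformly, and it suffices to treat a fixed $\vartheta$.

Divide $[t-\vartheta\ell,t]$ into $q$ equal parts by points $t_0,\dots,t_q$, and consider the Euler recursion
\[
\Pi^{(0)}=\bar\alpha I,\qquad
\Pi^{(l+1)}=\Pi^{(l)}+\int_{t_l}^{t_{l+1}}\cF(\tau,\Pi^{(l)})\,d\tau .
\]
Each $t_l$ lies in $[0,t]$ and is Lipschitz in $t$. The integral of a bounded $i$-local function over $[t_l,t_{l+1}]$ is therefore bounded, Lipschitz and $i$-local, so it belongs to $\cR_i$. The entries of $\Pi^{(q)}$ are polynomials in such integrals and in the entries of $\cP$. Hence they belong to $\overline{\cR}$.

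The exact solution is bounded and Lipschitz, and $\cF(\tau,\cdot)$ is Lipschitz on bounded sets. Each step thus makes an error $O(q^{-2})$, and the discrete Gronwall inequality gives $\Pi^{(q)}-\Pi_{t-\vartheta\ell}(t)=O(q^{-1})$ for $t>0$. So the integral in (\ref{split}) has entries in $\overline{\cR}$. For the first term, use the same recursion with $\vartheta=1$ and $\Pi^{(0)}=\mathcal{X}$. It approximates $\Pi(t)$ for $t\le T$, and the factor $1-\ell/T$ vanishes for $t\ge T$. \hfill$\Box$

\subsubsection*{Step 2. Reproducing centralized feedback with local gains}

In this step $\bS$ is the node set of a strongly connected graph with at least two nodes. Consider a state $\xi=\col(\xi_i)_{i\in\bS}$, and define $E_i$ by $E_i'\xi=\xi_i$. Node $i$ can add any input to $\dot\xi_i$. It reads the scalars $c'\xi$ for $c\in\cO_i$, where $\cO_i$ is a finite set of vectors with entries in $\cR_i$. For every edge $j\to k$, we assume that $\cO_k$ contains a constant \emph{link vector} $d_{kj}$ with
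\begin{equation}\label{link}
E_k'd_{kj}\ne0,\qquad E_j'd_{kj}\ne0 .
\end{equation}
Let $\cO=\bigcup_i\cO_i$. We distinguish two kinds of feedback matrices; below, $g$ and $b$ are constant vectors.
\begin{itemize}
\item A \emph{local feedback} is a finite sum of terms $\beta E_igc'$ with $i\in\bS$, $\beta\in\cR_i$ and $c\in\cO_i$. These form a space $\cM_0$.
\item A \emph{global feedback} is a finite sum of terms $\beta bc'$ with $\beta\in\cR$ and $c\in\cO$.
\end{itemize}
The nodes can implement a local feedback. A global feedback uses both the readings and the models of other nodes.

A \emph{link projector} of node $k$ is a constant matrix $Q=E_kgd_{kj}'$ with $d_{kj}'E_kg=1$. It satisfies $Q^2=Q$, $\tr Q=1$ and $QZQ=\tr(QZ)Q$. Expanding the brackets gives, for every square matrix $Z$,
\begin{equation}\label{id}
QZ=\tfrac12[[Z,Q],Q]-\tfrac12[Z,Q]+\tr(QZ)\,Q .
\end{equation}
Let $\cM_{l+1}$ be spanned by $\cM_l$ and all matrices
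\begin{equation}\label{br}
\beta[Z,Q],\qquad Z\in\cM_l,\quad k\in\bS,\quad \beta\in\cR_k,\quad Q\text{ a link projector of node }k .
\end{equation}
Put $\cM=\bigcup_l\cM_l$. All elements of $\cM$ have entries in $\cR$, and so are regular.

\begin{lemma}\label{alg}
Every global feedback with constant trace belongs to $\cM$.
\end{lemma}

\emph{Proof:}
Consider an edge $j\to k$. By (\ref{link}), the vectors $g$ with $d_{kj}'E_kg=1$ span the state space of node $k$, and $d_{kj}'E_jg_0=1$ for some $g_0$. For $Q=E_kgd_{kj}'$ we then have $QE_jg_0=E_kg$. Induction gives the following property.

(W) For any walk $i=k_0\to k_1\to\dots\to k_r=k$, the vectors $Q_r\cdots Q_1E_ig_0$, where $g_0$ is arbitrary and $Q_l$ is a link projector of node $k_l$, span the range of $E_k$.

\emph{1) Constant link feedback.} Let $\mathfrak{l}$ be the span of the constant matrices $bd_{kj}'$. It is a Lie algebra. Let $\mathfrak{s}$ be its subspace of traceless matrices. The Lie algebra generated by the link projectors contains all $E_ig_0d_{ij}'$. By (\ref{id}), it is closed under left multiplication by link projectors. By (W) and strong connectivity, it equals $\mathfrak{l}$.

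\emph{2) Products of coefficients.} For $\beta\in\cR$ put $\mathfrak{i}(\beta)=\{Z\in\mathfrak{l}:\beta Z\in\cM\}$. This subspace is closed under brackets with link projectors. By part 1 and the Jacobi identity, it is an ideal of $\mathfrak{l}$. The ideal $\mathfrak{i}(1)$ contains the link projectors, so $\mathfrak{i}(1)=\mathfrak{l}$.

Suppose $\mathfrak{s}\subset\mathfrak{i}(\beta)$, and let $\beta_k\in\cR_k$. Node $k$ has an incoming edge, and hence a link projector $Q=qd'$ with $d'q=1$. By (\ref{br}), $[\mathfrak{s},Q]\subset\mathfrak{i}(\beta\beta_k)$. Let $p$ be any vector with $d'p=0$, and let $h$ be any linear combination of link vectors with $h'q=0$. Then $pd'$ and $qh'$ belong to $\mathfrak{s}$, and
\[
[pd',Q]=pd',\qquad [qh',Q]=-qh',\qquad [pd',qh']=ph'-(h'p)Q .
\]
So the ideal $\mathfrak{i}(\beta\beta_k)$ contains $pd'$, $qh'$ and $ph'-(h'p)Q$. These matrices are traceless, and together with $Q$ they span $\mathfrak{l}$. Hence they span $\mathfrak{s}$. Induction on the number of factors and linearity give
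\begin{equation}\label{Rs}
\beta\,\mathfrak{s}\subset\cM\qquad\text{for all }\beta\in\cR .
\end{equation}

\emph{3) Arbitrary readings.} Fix a link projector $Q_0$. Let $\mathcal{H}$ be the space of matrices $Z_0+\beta Q_0$, where $Z_0\in\cM$ is traceless and $\beta\in\cR$. By (\ref{Rs}), $\beta\,\mathfrak{l}\subset\mathcal{H}$ for all $\beta\in\cR$.

Let $Z=E_ig_0c'$ with $c\in\cO_i$, and let $Q$ be a link projector of node $i$. Since $\tr Z\in\cR_i$, the matrix $Z-(\tr Z)Q$ is a traceless local feedback. Thus $Z\in\mathcal{H}$.

Next, $\mathcal{H}$ is closed under left multiplication by $\beta_kQ$, where $\beta_k\in\cR_k$ and $Q$ is a link projector of node $k$. For the part $Z_0$ this follows from (\ref{id}), because brackets are traceless and $\tr(QZ_0)\in\cR$. For the part $\beta Q_0$ it follows from $QQ_0\in\mathfrak{l}$.

Now apply (W) to a walk from $i$ to $k$ in which every node occurs among $k_1,\dots,k_r$. It shows that $(\prod_j\beta_j)E_kgc'\in\mathcal{H}$ for all $\beta_j\in\cR_j$ and all $g$. So every global feedback $M$ has the form $Z_0+\beta Q_0$, and necessarily $\beta=\tr M$. If this trace is constant, then $M\in\cM$. \hfill$\Box$

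\begin{lemma}\label{rough}
Let $\|\cN(t)\|\le a$, $\|\Delta(t)\|\le a$ and $\|\Phi_{\cN}(t,s)\|\le ae^{-\lambda(t-s)}$. Given $\varepsilon>0$ and $\lambda_1\in(0,\lambda)$, there is $\varepsilon_0>0$, depending only on $a,\lambda,\lambda_1,\varepsilon$, with the following property. If $\|\int_s^t\Delta\|\le\varepsilon_0$ whenever $0\le s\le t\le s+1$, then
\[
\|\Phi_{\cN+\Delta}(t,s)-\Phi_{\cN}(t,s)\|\le\varepsilon e^{-\lambda_1(t-s)},\qquad t\ge s\ge0 .
\]
\end{lemma}

\emph{Proof:}
Let $R(t)=\int_0^te^{-(t-\tau)}\Delta(\tau)d\tau$. Since $\|\int_\tau^t\Delta\|\le(t-\tau+1)\varepsilon_0$, integration by parts gives $\|R\|\le3\varepsilon_0$. The substitution $\xi=(I+R)\tilde\xi$ turns $\dot\xi=(\cN+\Delta)\xi$ into
\[
\dot{\tilde\xi}=(I+R)^{-1}\big(\cN+(\cN+\Delta+I)R\big)\tilde\xi=(\cN+\Delta_1)\tilde\xi .
\]
For small $\varepsilon_0$ we have $\|\Delta_1\|\le c_0\varepsilon_0$, with $c_0$ depending only on $a$. Variation of constants and Gronwall's inequality give
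\[
\|\Phi_{\cN+\Delta_1}(t,s)-\Phi_{\cN}(t,s)\|\le ae^{-\lambda(t-s)}\big(e^{ac_0\varepsilon_0(t-s)}-1\big).
\]
Since $\Phi_{\cN+\Delta}(t,s)=(I+R(t))\Phi_{\cN+\Delta_1}(t,s)(I+R(s))^{-1}$, the claim holds for small $\varepsilon_0$. \hfill$\Box$

\begin{theorem}\label{emul}
In the setting of this step, let $M=\sum_{c\in\cO}b_c(t)c'$, where the vectors $b_c$ have entries in $\overline{\cR}$ and $\tr M$ is constant. Let $\cA_0$ be bounded, and let $\cA_0+M$ be stable with rate $\lambda$. Then for all $\varepsilon>0$ and $\lambda_1\in(0,\lambda)$ there is a local feedback $M_0$ such that
\begin{equation}\label{close}
\|\Phi_{\cA_0+M_0}(t,s)-\Phi_{\cA_0+M}(t,s)\|\le\varepsilon e^{-\lambda_1(t-s)},\qquad t\ge s\ge0 .
\end{equation}
\end{theorem}

\emph{Proof:}
An approximation of the form (\ref{close}) preserves stability, with an arbitrarily small loss of rate. We may therefore make finitely many of them in succession.

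First approximate the $b_c$ uniformly by vectors with entries in $\cR$. Restore the value of the trace by adding $\beta Q_0$, where $Q_0$ is a link projector and $\beta\in\cR$ is uniformly small. By Lemmas~\ref{rough} and~\ref{alg}, we may thus assume $M\in\cM$.

An element of $\cM_{l+1}$ is an element of $\cM_l$ plus finitely many terms (\ref{br}). By induction on $l$, it suffices to replace one such term by an element of $\cM_l$. Write the stable system matrix as $\cN+\beta[Z,Q]$, where $\cN$ is bounded.

Extend $\beta$ by zero to negative times. The moving average $\beta_h(t)=h^{-1}\int_{t-h}^t\beta$ is Lipschitz and belongs to $\cR_k$. By regularity, $\int_t^{t+1}|\beta_h-\beta|\to0$ as $h\downarrow0$. So by Lemma~\ref{rough} we may assume that $\beta$ is Lipschitz.

Let $\sigma(t)=\sqrt2\sin\omega t$ and $0<\varrho\le1$. We replace $\beta[Z,Q]$ by
\begin{equation}\label{dither}
\varrho^{-1}\sigma Z+\varrho\,\dot\sigma\beta Q .
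\end{equation}
The functions $\sigma$ and $\dot\sigma$ belong to every $\cR_i$. By induction, each $\cM_l$ is closed under multiplication by $\sigma$. Hence (\ref{dither}) belongs to $\cM_l$.

In the new system substitute $\xi=\Theta\tilde\xi$ with $\Theta=\exp(\varrho\sigma\beta Q)$. The terms in $\dot\sigma$ cancel, and
\[
\dot{\tilde\xi}=\big(\Theta^{-1}(\cN+\varrho^{-1}\sigma Z)\Theta-\varrho\sigma\dot\beta Q\big)\tilde\xi .
\]
Uniformly in $\omega$, we have $\Theta^{\pm1}=I+O(\varrho)$ and $\Theta^{-1}Z\Theta=Z+\varrho\sigma\beta[Z,Q]+O(\varrho^2)$. Since $\sigma^2=1-\cos2\omega t$, the matrix of the transformed system is
\[
\cN+\beta[Z,Q]+\Delta_1+\Delta_2,\qquad
\Delta_2=\varrho^{-1}\sigma Z-\beta[Z,Q]\cos2\omega t ,
\]
where $\Delta_1=O(\varrho)$ uniformly in $\omega$. Using Lemma~\ref{rough}, fix $\varrho$ so small that $\Delta_1$ and $\Theta^{\pm1}-I$ have as small an effect as required, for every $\omega$.

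The matrix $\Delta_2$ is now bounded uniformly in $\omega$. Each of its terms has the form $\sigma_1Z_1$, where $Z_1$ is regular and independent of $\omega$, and $\sigma_1(t+h)=-\sigma_1(t)$ for some $0<h\le\pi/\omega$. For $s\le t\le s+1$,
\[
2\int_s^t\sigma_1Z_1\,d\tau=\int_s^t\sigma_1(\tau)\big(Z_1(\tau)-Z_1(\tau+h)\big)d\tau+O(h),
\]
which tends to zero uniformly as $\omega\to\infty$. The bound and the stability constants of $\cN+\beta[Z,Q]+\Delta_1$ do not depend on $\omega$. So Lemma~\ref{rough} applies to $\Delta_2$ for large $\omega$, and the replacement is complete. \hfill$\Box$

\begin{remark}
The trace appears because of Liouville's formula. The transition matrix determines the integral of the trace, and the trace of a local feedback is a sum of local functions, with no products across nodes.
\end{remark}

\subsubsection*{Step 3. The complete network}

\begin{theorem}\label{main}
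Let the sensor matrices $C_i$ of the family $\mathfrak{P}$ be regular. For the network (\ref{net}), with any graph, any nonzero $W_{ij}$ and any $F_i,\bar F_i,\check F_i$, the following are equivalent.
\begin{enumerate}[(a)]
\item There is a resilient design.
\item The pair $(\cA_{\bS},\cC_{\bS})$ is detectable for every strongly connected component $\bS$.
\item There is a decentralized resilient design.
\end{enumerate}
\end{theorem}

\emph{Proof:}
Clearly (c) implies (a). Under (a), the unforced system (\ref{mu}) is stable. It is block triangular, so each diagonal block $\cA_{\bS}-\mathcal{L}_{\bS}\cC_{\bS}$ is stable. This gives (b).

Assume (b), and fix a component $\bS$. Apply Lemmas~\ref{ric} and~\ref{poly} with $\cA=\cA_{\bS}$, $\cC=\cC_{\bS}$, $\cB=0$, $\cD=0$, $\cP=0$ and $X=I$. A stabilizing output injection is then a centralized filter of level $0$. We obtain $\bar\Pi$, with entries in $\overline{\cR}$, such that
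\begin{equation}\label{lyap}
\alpha I\le\bar\Pi\le\bar\alpha I,\qquad
\dot{\bar\Pi}+\bar\Pi\cA_{\bS}+\cA_{\bS}'\bar\Pi\le\cS-\theta I,\qquad
\cS=\theta^{-1}\cC_{\bS}'\cC_{\bS}.
\end{equation}

\emph{Detector gains.} If $\bS=\{i\}$, take $\mathcal{L}_{\bS}=\theta^{-1}\bar\Pi^{-1}\cC_{\bS}'$. This gain is $i$-local. By (\ref{lyap}) it gives $\frac{d}{dt}\mu_{\bS}'\bar\Pi\mu_{\bS}\le-\theta\|\mu_{\bS}\|^2$, so the diagonal block is stable.

If $\bS$ has at least two nodes, let $\cO_i$ consist of the transposed rows of $\cC_{\bS}$ that belong to node $i$ in (\ref{CS}). Their entries lie in $\cR_i$, since $C_i$ is regular. For an edge $j\to i$ inside $\bS$, a nonzero row of $W_{ij}$ gives a link vector satisfying (\ref{link}). Choose one link vector $d$ and a constant $a_0\ge\tr(\bar\Pi^{-1}\cS)$, and put
\[
M=-\bar\Pi^{-1}(\cS+\beta_0dd'),\qquad
\beta_0=\frac{a_0-\tr(\bar\Pi^{-1}\cS)}{d'\bar\Pi^{-1}d}\ge0 .
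\]
Then $\tr M=-a_0$. By (\ref{neumann}), $\beta_0$ and the entries of $\bar\Pi^{-1}$ belong to $\overline{\cR}$. Along $\dot\mu_{\bS}=(\cA_{\bS}+M)\mu_{\bS}$, (\ref{lyap}) gives
\[
\frac{d}{dt}\mu_{\bS}'\bar\Pi\mu_{\bS}\le-\mu_{\bS}'(\cS+2\beta_0dd'+\theta I)\mu_{\bS}\le-\theta\|\mu_{\bS}\|^2 .
\]
So Theorem~\ref{emul} yields a local feedback $M_0$ for which $\cA_{\bS}+M_0$ is stable. By definition, $M_0=-\mathcal{L}_{\bS}\cC_{\bS}$ for a block-diagonal $\mathcal{L}_{\bS}$ whose $i$th block is bounded and $i$-local. This block supplies $\hat L_i,\check L_i,\hat K_{ij},\check K_{ij}$.

\emph{Observer gains.} Let $J$ map $z_{\bS}$ to the vector $\mu_{\bS}$ with all $\delta_i=0$. Then $\cA_{\bS}J=J(I\otimes A)$. Multiplying (\ref{lyap}) by $J'$ and $J$ shows that $J'\bar\Pi J$ satisfies (\ref{lyap}) for the pair $(I\otimes A,\cC_{\bS}J)$. The construction just given therefore applies to this pair. It yields bounded $i$-local gains $L_i,K_{ij}$ which stabilize the diagonal block of (\ref{e}) belonging to $\bS$.

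The unforced system (\ref{e}), (\ref{mu}) is now block triangular, with stable diagonal blocks and bounded off-diagonal blocks. Hence it is stable, and the design is resilient. \hfill$\Box$

\begin{remark}
The hypotheses of \cite[Theorem~3]{U} produce bounded stabilizing gains, so they imply (b). The converse is false, as Section~\ref{sec:ex} shows. The proof also shows that no separate hypothesis on the observers, such as that of \cite[Theorem~2]{U}, is needed. If the attack models are omitted, so that $\mu_i=z_i$, the theorem characterizes distributed detectability of time-varying plants with regular sensor matrices.
\end{remark}

\begin{remark}
One may take for $\mathfrak{P}$ \emph{all} plants which obey a given coefficient bound, a given modulus of continuity in the mean, and (b) with given gain and stability constants. The off-line constants then depend only on these bounds and on the network and attack data. If a sensor fails or changes and the plant stays in this family, no other node has to alter its gains or even learn of the event.
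\end{remark}

\subsection{Recovery of the centralized attenuation level}

In (\ref{net}), the large gains (\ref{dither}) act directly on noisy signals. To optimize the level, we filter the innovations first. Let $\mathbf{G}$ be strongly connected with $N\ge2$, and let $\bS$ be the set of all nodes. We replace (\ref{net}) by
\begin{equation}\label{net2}
\dot{\hat x}_i=A\hat x_i+\kappa_i^x+F_i\varphi_i,\qquad
\dot{\hat\epsilon}_i=\Omega_i\hat\epsilon_i+\kappa_i^\epsilon+\check F_i\varphi_i,\qquad
u_i=\Upsilon_i\hat\epsilon_i,
\end{equation}
with $\hat\epsilon_i(0)=0$. The correction $\kappa_i=\col(\kappa_i^x,\kappa_i^\epsilon)$ is generated by
\begin{equation}\label{aux}
\begin{bmatrix}\dot\chi_i\\ \kappa_i\end{bmatrix}
=G_i(t)\col\big(\chi_i,\zeta_i,(\zeta_{ij},\eta_{ij})_{j\in\mathbf{V}_i}\big)
+\begin{bmatrix}F_{c,i}\varphi_i\\0\end{bmatrix},\qquad \chi_i(0)=0 .
\end{equation}
The state $\chi_i$ takes the place of $\hat e_i$ and has dimension $n+1+\sum_{j\in\mathbf{V}_i}p_{ij}$. It is attacked through an arbitrary known constant matrix $F_{c,i}$. The detector message $\eta_{ij}$ is now a scalar, namely the last coordinate of $\chi_j$ plus $H_{c,ij}v_{c,ij}$.

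The errors $\mu_i=\col(e_i,\delta_i)$ and the innovations (\ref{innov}) satisfy (\ref{sys}) with $z=e$. Here $\cA=\cA_{\bS}$ and $\cB$ are read from (\ref{mu}) with $\bar F_i=0$, $\cC=\cC_{\bS}$, and $\cD$ is block diagonal with blocks $D_i$ and $H_{ij}$. We allow any time-independent weight $\cP\ge0$ with entries in $\overline{\cR}$. This includes the criteria $e'Pe$ and $\sum_i\|\Upsilon_i\delta_i\|^2$ of~\cite{U}.

\begin{theorem}\label{opt}
Let $\mathbf{G}$ be strongly connected with $N\ge2$; the sensor matrices need not be regular. Suppose that a centralized filter for this system has level $\gamma_0$ on $\mathfrak{P}$. Then for every $\gamma>\gamma_0$ there are bounded $i$-local matrices $G_i$ such that the network (\ref{net2}), (\ref{aux}) has the properties of Definition~\ref{res}, with $\chi$ in place of $\hat e$, and
\begin{equation}\label{level}
\int_0^\infty\mu'\cP\mu\,dt\le\gamma^2\cE .
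\end{equation}
If all $F_{c,i}=0$, the infimum of the levels attainable in this way equals the infimum over centralized filters.
\end{theorem}

\emph{Proof:}
Fix $\gamma_1\in(\gamma_0,\gamma)$. Since $U$ is block diagonal, Lemma~\ref{poly} applies. It gives $\bar\Pi$ satisfying (\ref{ineq}) with $\gamma_1$ in place of $\gamma$.

\emph{1) The centralized filter.} Consider
\begin{equation}\label{ideal}
\dot m=\cA m+\cB\mathbf{w}-\bar\Pi^{-1}\cC'U^{-1}(\cC m+\cD v).
\end{equation}
We have $2m'\bar\Pi\cB\mathbf{w}\le\|\mathbf{w}\|^2+m'\bar\Pi\cG\bar\Pi m$ and $-2m'\cC'U^{-1}\cD v\le\|v\|^2+m'\cS m$. So (\ref{ineq}) gives, along (\ref{ideal}),
\begin{equation}\label{diss}
\frac{d}{dt}m'\bar\Pi m\le\|\mathbf{w}\|^2+\|v\|^2-\gamma_1^{-2}m'\cP m-\theta\|m\|^2 .
\end{equation}

\emph{2) Prefiltering.} Node $i$ can form
\[
\psi_i=\col\big(C_i'(D_iD_i'+\theta I)^{-1}\zeta_i,\ (\zeta_{ij})_{j\in\mathbf{V}_i}\big).
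\]
There is a constant matrix $J_1$ with $\cC'U^{-1}\zeta=J_1\psi$. The matrix $Y=\bar\Pi^{-1}J_1$ is Lipschitz and has entries in $\overline{\cR}$. For a constant $k\ge1$, close the loop in (\ref{sys}) by
\begin{equation}\label{pre}
\dot{\hat\psi}_i=k(\psi_i-\hat\psi_i),\qquad \hat\psi_i(0)=0,\qquad \kappa=Y\hat\psi .
\end{equation}
The variable $m=\mu-k^{-1}Y\hat\psi$ satisfies
\[
\dot m=\cA\mu+\cB\mathbf{w}-Y\psi-k^{-1}\dot Y\hat\psi .
\]
This is (\ref{ideal}) with an additional term $O(\|\hat\psi\|/k)$. Also,
\[
\frac{d}{dt}\,k^{-2}\|\hat\psi\|^2\le k^{-1}(\|\psi\|^2-\|\hat\psi\|^2),\qquad
\|\psi\|=O\big(\|m\|+\|v\|+\|\hat\psi\|/k\big).
\]
Put $V=m'\bar\Pi m+k^{-2}\|\hat\psi\|^2$. Combining these estimates with (\ref{diss}) gives, with $c_0$ independent of $k$,
\begin{align*}
\dot V+\gamma_1^{-2}\mu'\cP\mu\le{}&\|\mathbf{w}\|^2+\Big(1+\frac{c_0}k\Big)\|v\|^2\\
&-\Big(\theta-\frac{c_0}k\Big)\|m\|^2+\frac{c_0}k\|m\|\|\hat\psi\|
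-\Big(\frac1k-\frac{c_0}{k^2}\Big)\|\hat\psi\|^2 .
\end{align*}
Fix $k$ so large that the second line is negative definite and $\gamma_2^2=\gamma_1^2(1+c_0/k)<\gamma^2$. Since $V(0)=\|e(0)\|_X^2$, the loop (\ref{sys}), (\ref{pre}) is stable and has level $\gamma_2$.

\emph{3) Localization.} Give node $i$ one more scalar state, with $\dot r_i=-r_i$ and $r_i(0)=0$. Let $\xi_i=\col(\mu_i,\hat\psi_i,r_i)$. The closed loop is
\[
\dot\xi=(\cA_0+M)\xi+\cB_0\col(\mathbf{w},v),
\]
where $M\xi$ represents the term $-Y\hat\psi$ in the equation for $\mu$, and $\cA_0,\cB_0$ are bounded. The only nonzero block of $M$ is off the diagonal, so $\tr M=0$.

Let $\cO_i$ consist of the constant vectors which read the coordinates of $\hat\psi_i$ and the differences $r_i-r_j$, $j\in\mathbf{V}_i$. The latter are link vectors. Theorem~\ref{emul} gives a local feedback $M_0$ satisfying (\ref{close}). Replacing $M$ by $M_0$ changes neither $\cB_0$ nor the initial state. By Young's convolution inequality, it changes $\xi$ by $O(\varepsilon)\sqrt{\cE}$ in $L_2$. For small $\varepsilon$, the new loop is thus stable with a level $\gamma_3<\gamma$.

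Node $i$ implements $M_0$ as follows. It takes $\kappa_i$ to be minus the $\mu_i$ component of $M_0\xi$, and it adds the $\hat\psi_i$ and $r_i$ components of $M_0\xi$ to the equations for those states. This uses only $i$-local coefficients and the signals $\hat\psi_i$ and $r_i-r_j$.

\emph{4) Message noise and attacks on $\chi_i$.} Let the node store $\chi_i=\Lambda\col(\hat\psi_i,r_i)$ for a constant $\Lambda$, and use $\eta_{ij}/\Lambda$ in place of $r_j$. The result has the form (\ref{aux}). In the coordinates $\xi$, the signals $v_{c,ij}$ and $F_{c,i}(\Upsilon_i\delta_i-\nu_i)$ perturb the state and input matrices by $O(1/\Lambda)$. All other constants have already been fixed. So by Lemma~\ref{rough} and Young's inequality, stability and (\ref{level}) hold for large $\Lambda$. As in Section~III-A, stability implies property (ii) of Definition~\ref{res}.

Finally, if all $F_{c,i}=0$ and $v_c=0$, the filters (\ref{aux}) of any stable network together form a centralized filter. This proves the last assertion. \hfill$\Box$

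\begin{remark}
Suppose all $\bar F_i=0$. With $v_c=0$, every resilient design for (\ref{net}) is a centralized filter with state $\hat e$. Different weights on the disturbances can be absorbed in $\cB$ and $\cD$. Hence, on a strongly connected graph, Theorem~\ref{opt} matches any bound obtainable from \cite[Theorem~3]{U} up to a factor arbitrarily close to one. When $\bar F_i\ne0$ the state $\hat e_i$ carries direct information about the attack, and we make no such comparison.
\end{remark}

Theorem~\ref{opt} gives one level for the whole family. For time-invariant plants, a single design can give each plant its own level.

\begin{corollary}
Let $\mathbf{G}$ be strongly connected with $N\ge2$, let $\mathfrak{P}$ be a compact set of time-invariant plants, and let $\cP$ be constant. Let $\gamma_*(\mathsf{p})$ be the infimum of the levels of centralized filters for the single plant $\mathsf{p}$. If $\gamma(\cdot)$ is a continuous real function on $\mathfrak{P}$ with $\gamma>\gamma_*$, then there are bounded $i$-local $G_i$ which give stability and (\ref{level}) with $\gamma=\gamma(\mathsf{p})$ for every $\mathsf{p}\in\mathfrak{P}$.
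\end{corollary}

\emph{Proof:}
Use the weight $\gamma(\mathsf{p})^{-2}\cP$. For this weight each plant has a centralized filter of level below $1$. By Lemma~\ref{rough} and Young's inequality, the same filter is stabilizing, with a level below $1$, on a neighbourhood of that plant. Take a finite subcover, and equalize the filter orders with decoupled stable states. This gives a centralized filter of level $\gamma_0<1$ on $\mathfrak{P}$. Each entry of the plant matrices belongs to some $\cR_i$. By the Stone--Weierstrass theorem, $\gamma(\cdot)^{-2}\in\overline{\cR}$. Now apply Theorem~\ref{opt} with level $1$. \hfill$\Box$

\section{Illustrative examples}\label{sec:ex}

Both examples have two nodes linked in both directions, and
\[
A=0,\quad B=D_i=F_i=I,\quad \bar F_i=\check F_i=0,\quad \Omega_i=0,\quad \Upsilon_i=-\Gamma_i=I .
\]
Without injection, the unforced errors obey $\dot z_i=-\delta_i$, $\dot\delta_i=0$. Suppose that $z$ is a bounded linear function of $\cC_{\bS}\mu$. Then an output injection produces the stable system $\dot z_i=-2z_i-\delta_i$, $\dot\delta_i=z_i$, so condition (b) of Theorem~\ref{main} holds.

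\subsubsection*{Sensors that take turns}
Let $n=1$ and $W_{12}=W_{21}=1$. Let $\mathfrak{P}$ consist of all plants with $C_i(t)\in\{0,1\}$ and $C_1+C_2\ge1$, whose switching times are at least one unit apart. The identity
\[
z_1=\frac{C_1z_1+C_2z_2+C_2(z_1-z_2)}{C_1+C_2}
\]
and its counterpart for $z_2$ verify (b). So one decentralized design is resilient for all these plants, although each node knows only when its own sensor has been working.

The hypotheses of \cite[Theorem~3]{U} fail even for a single member of the family. They include those of \cite[Theorem~1]{U}, whose notation we now use. Put $a_1=U_{12}^{-1}$ and $a_2=U_{21}^{-1}$. Then $\Delta_i\le a_i$, since $Z_{ij}\le U_{ij}$. Evaluating the inequality $R+\gamma^2(\Phi+\Phi'-\Delta)>0$ of that theorem on the vector $(1,1)'$ gives
\[
R_1+R_2>\gamma^2(2a_1+2a_2-\Delta_1-\Delta_2)\ge\gamma^2(a_1+a_2).
\]
Hence $b=\gamma^{-2}R_i-a_i>0$ for some $i$. Let $\pi(t)>0$ be the upper left entry of $\mathbf{Y}_i(t)^{-1}$, where $\mathbf{Y}_i$ solves the Riccati equation of this node. The first column of $\mathbf{A}_i$ vanishes, so that equation gives $\dot\pi\le C_i^2-b$.

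Now let only sensor 1 work on $[l!,(l+1)!)$ for even $l\ge2$, and only sensor 2 for odd $l$. Then $\liminf_{t\to\infty}t^{-1}\int_0^tC_i^2=0$ for both $i$. This forces $\pi$ to become negative, a contradiction. No choice of the parameters in~\cite{U} is therefore admissible.

\subsubsection*{Time variation of the gains can be necessary}
Let $n=2$, $C_1=0$, $C_2=I$, $W_{12}=[1\ \,0]$ and $W_{21}=[0\ \,1]$. The outputs (\ref{CS}) determine $z_2$ and both coordinates of $z_1$, so (b) holds. With constant gains, the four rows of the matrix of (\ref{mu}) belonging to node 1 differ from $[\mathbf{A}_1\ \,0]$, which has rank two, by a matrix of rank at most one. The error matrix is then singular. Thus no constant gains are resilient for this time-invariant plant, whereas the gains of Theorem~\ref{main} are.

\section{Conclusion}\label{sec:con}

For sensor matrices that are uniformly continuous in the mean, the resilient network of~\cite{U} can be designed from local models exactly when it can be designed at all, and the condition for this is uniform detectability of each strongly connected component. On strongly connected graphs, a detector with prefiltered innovations and scalar messages of unconstrained amplitude also approaches the centralized linear $H_\infty$ optimum. We have not determined whether the continuity assumption can be removed from Theorem~\ref{main}, nor what level is attainable when the gains or the message amplitudes are limited.

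\begin{thebibliography}{99}

\bibitem{DUSL} M.~Deghat, V.~Ugrinovskii, I.~Shames and C.~Langbort, ``Detection and mitigation of biasing attacks on distributed estimation networks,'' \emph{Automatica}, vol.~99, 2019; arXiv:1810.04301.

\bibitem{U} V.~Ugrinovskii, ``Distributed $H_\infty$ estimation resilient to biasing attacks,'' arXiv:1906.07023, 2019.

\bibitem{ZU} M.~Zamani and V.~Ugrinovskii, ``Cooperative robust estimation with local performance guarantees,'' arXiv:1603.05307, 2016.

\bibitem{U13} V.~Ugrinovskii, ``Conditions for detectability in distributed consensus-based observer networks,'' arXiv:1303.6397, 2013.

\bibitem{Rego} F.~F.~C.~Rego, ``Distributed observers for LTV systems: A distributed constructibility Gramian based approach,'' \emph{Automatica}, vol.~155, 2023.

\bibitem{PAS} I.~Perez-Salesa, R.~Aldana-L\'opez and C.~Sag\"u\'es, ``A note on optimal distributed state estimation for linear time-varying systems,'' arXiv:2510.18712, 2025.

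\bibitem{KLS} T.~Kim, C.~Lee and H.~Shim, ``Completely decentralized design of distributed observer for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~65, 2020.

\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.

\bibitem{FLJ} F.~Farokhi, C.~Langbort and K.~H.~Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' arXiv:1112.3839, 2011.

\bibitem{FJ} F.~Farokhi and K.~H.~Johansson, ``Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach,'' arXiv:1208.2322, 2012.

\bibitem{AM} B.~D.~O.~Anderson and J.~B.~Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automat. Control}, vol.~26, 1981.

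\bibitem{SL} H.~J.~Sussmann and W.~Liu, ``Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.

\bibitem{MGE} S.~Michalowsky, B.~Gharesifard and C.~Ebenbauer, ``A Lie bracket approximation approach to distributed optimization over directed graphs,'' arXiv:1711.05486, 2017.

\bibitem{NK} K.~M.~Nagpal and P.~P.~Khargonekar, ``Filtering and smoothing in an $H^\infty$ setting,'' \emph{IEEE Trans. Automat. Control}, vol.~36, 1991.

\bibitem{BC} S.~Boyd and L.~O.~Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.

\bibitem{Cop} W.~A.~Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics, vol.~629. Springer, 1978.

\end{thebibliography}

\end{document}
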